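\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,natbib,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\calP}{\mathcal P}
\newcommand{\calC}{\mathcal C}
\newcommand{\calK}{\mathcal K}
\newcommand{\pg}{\mathcal P_G}
\newcommand{\Lip}{{\rm Lip}}
\newcommand{\trii}{{\rm Tr\ II}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Bayes Consistency of Volume-Regularized Gradient Flow\\ without a Stable Manifold Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider binary and multiclass classification in which a class probability estimator is regularized by the volume of its graph. Bai, Rosenberg, Wu and Sclaroff obtained Bayes consistency for this method by assuming that the flow starts in the stable manifold of a global minimum of a nonconvex penalty. We remove this assumption. If $\lambda$ is the tradeoff parameter and the class probability is Lipschitz, the gradient flow is consistent from every initial function of volume $o(1/\lambda)$, and this condition is sharp. For the neutral initial function, a monotonicity formula extends the result to a class of rough, possibly discontinuous class probabilities, and gives a finite sample bound uniform in time. If $\lambda$ is halved in stages, local descent needs no regularity of the class probability, and a softmax RBF model with cross-entropy loss is consistent for every distribution.
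\end{abstract}

\section{Introduction}

A consistency theorem for a regularized classifier usually describes a minimizer of the penalty. When the penalty is not convex, the classifier found by training may be a different one, and the theorem may say nothing about it.

This is the situation for the geometric regularizer of \citet{Bai}. They measure the oscillation of an estimator $f:\X\to\Delta^{L-1}$, with $N$ features and $L$ classes, by the volume of its graph, and they train by a flow. The volume is not convex once $N\ge2$ and $L\ge3$. Their Bayes consistency theorem (Theorem 2 of the arXiv version) uses a $k$-nearest neighbor data term. It assumes that a smooth global minimizer exists, that flow lines exist, and that the initial function lies in the stable manifold of the minimizer. The last assumption is not verified for any initial function, including the neutral one used in their experiments. Their proof also uses a smooth class probability, a continuous marginal density with the same null sets as Lebesgue measure, and $k\to\infty$.

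In this work, we show that the flow is consistent whether or not it finds a global minimum. A badly placed equilibrium must have a very large graph, of volume about $1/\lambda$, in order to resist the pull of the data. We prove that the flow cannot build up this much volume. Such equilibria can exist, so the proof has to follow the trajectory.

Our main results are:
\begin{itemize}
\item Bayes consistency with no stable manifold assumption, also for bounded $k$ and for rough class probabilities, together with a finite sample bound (Theorem~\ref{thm:main}),
\item An example showing that our condition on the initial volume is sharp (Theorem~\ref{thm:sharp}),
\item Global existence and consistency of the flow of the damped vector field of \citet{Bai}, when $\lambda$ does not decay too quickly (Theorem~\ref{thm:field}), and
\item A continuation scheme that is consistent for all measurable class probabilities, and for all distributions in the case of the cross-entropy loss (Theorem~\ref{thm:cont}).
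\end{itemize}

\section{Method Overview}

Like \citet{Bai}, we treat the feature space as a closed manifold, namely $\X=\R^N/\mathbb Z^N$. The training pairs $(x_i,y_i)$, $i\le m$, are i.i.d.\ from a distribution $P$ with marginal $\mu$ and class probability $\eta$. The one-hot vector of $y_i$ is $z_i$. The plug-in classifier of $f$ is $h_f=\arg\max_\ell f^\ell$, its risk is $R_P(f)$, and the Bayes risk is $R_P^*$. Notation is collected in Appendix~\ref{app:notation}.

Unless we say otherwise, we subtract $(\frac1L,\dots,\frac1L)$ from all probability vectors. They then lie in the unit ball of $Z=\{z\in\R^L:\sum z^\ell=0\}$, and the neutral function is $f\equiv0$. The classifier $h_f$ is defined for every $f:\X\to Z$, and is unchanged if $f$ is multiplied by a positive number. We write $\|\cdot\|$ and $\ip\cdot\cdot$ for the norm and inner product of $L^2(dx)$, and $|\cdot|$ for the Euclidean or operator norm. The usual plug-in inequality is
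\begin{equation}\label{eq:plugin}
0\le R_P(f)-R_P^*\le\int\min\{1,\sqrt2\,|f-\eta|\}\,d\mu .
\end{equation}
In particular, if $\mu$ has a density, then $\|f-\eta\|\to0$ implies $R_P(f)\to R_P^*$.

\subsection{Variational formulation}

Let $\hat\eta(x)$ be the average of the $z_i$ over the $k$ training points nearest to $x$. The penalty in the consistency theorem of \citet{Bai} is
\[
\calP_\lambda(f)=\|f-\hat\eta\|^2+\lambda\pg(f),\qquad
\pg(f)=\int_\X W(Df)\,dx,\qquad W(M)=\sqrt{\det(I+M^TM)} .
\]
Both $k$ and $\lambda>0$ depend on $m$. The rank of $Df$ is at most
\[
r=\min\{N,L-1\}.
\]

\subsection{Gradient flow and the damped vector field}

Let $S$ be a linear space of $C^1$ maps $\X\to Z$, with the $C^1$ norm. A \emph{flow line} is a curve $f_t\in S$, continuous for $t\ge0$ and continuously differentiable for $t>0$, such that
\begin{equation}\label{eq:flow}
\ip{\dot f_t}{v}=-d\calP_\lambda(f_t)[v]\qquad\text{for all }v\in S.
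\end{equation}
If $S$ is finite dimensional, there is a unique flow line from every initial function, because $\calP_\lambda$ is smooth and coercive. We put no upper bound on $\dim S$. If $S$ is infinite dimensional, our results on \eqref{eq:flow} apply to every flow line that exists.

\citet{Bai} write their flow as
\begin{equation}\label{eq:field}
\dot f=-2\phi\,(f-\hat\eta)+\lambda\,\trii^L .
\end{equation}
Here $\trii^L$ consists of the last $L$ components of the mean curvature vector of the graph, and $\phi$ is a damping function. We take $\phi:\X\to[0,1]$ smooth and zero near the discontinuities of $\hat\eta$. The field in \eqref{eq:field} uses the metric $L^2(dx)$ for the data term and $L^2(W\,dx)$ for the volume. The $L^2(dx)$ gradient of $\pg$ is $-W\,\trii^L$, so the zeros of this field need not be critical points of $\calP_\lambda$, although the proof in \citet{Bai} identifies them. We therefore treat \eqref{eq:flow} and \eqref{eq:field} separately.

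\subsection{More on related work}

We know of no later consistency theorem for the graph volume. Total variation, its convex relative, is better understood. \citet{GM} find regimes of consistency and overfitting for binary classification, and \citet{HGT} obtain nearly minimax rates for regression. Both papers study minimizers of convex problems, where initialization plays no role.

For nonconvex penalties, \citet{LW} show that all stationary points are statistically accurate when the nonconvexity is dominated by the curvature of the loss. \citet{OH} and \citet{SBMS} study critical points of Tikhonov functionals under generalized convexity conditions. For the graph volume, Theorem~\ref{thm:sharp} rules out a result about all critical points. Letting $\lambda\to0$ in \eqref{eq:flow} is also a question of convergence of gradient flows in the sense of \citet{SS}. Their method needs a lower bound on slopes, which we do not use.

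Several of our tools have precedents. Our monotonicity formula is in the spirit of that of \citet{Huisken}, although it rescales the target and not the domain. Geometric decrease of $\lambda$ with warm starts is analyzed for sparse estimation by \citet{WLZ}, and our choice of a good stage is a discrete form of the monotonicity trick of \citet{Struwe}. Without its data term, \eqref{eq:field} is the Beltrami flow of \citet{SKM}, whose maximum principle is studied by \citet{DS}. Our existence proof for \eqref{eq:field} is a perturbation argument based on classical linear theory.

\section{Consistency Analysis}

We use the following conditions as $m\to\infty$. The spaces $S=S_m$ may depend on the data.
\begin{itemize}
\item[(A1)] $\mu$ has a density that is positive almost everywhere.
\item[(A2)] $\lambda\to0$, $k/m\to0$ and $k+m\lambda^N\to\infty$.
\item[(A3)] Almost surely, every smooth $u:\X\to Z$ is the $C^1$ limit of some sequence $u_m\in S_m$.
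\end{itemize}
Condition (A2) allows $k=1$. In that case $\hat\eta$ is in general inconsistent, and it is the volume term that removes the noise.

Condition (A3) holds for the space of all $C^1$ maps, and for trigonometric polynomials of degree tending to infinity. Under (A1), it also holds for the span of the RBFs $\varphi(\cdot-x_i)$, where $\varphi$ is a periodized Gaussian of fixed width. Indeed, the $x_i$ are almost surely dense and no Fourier coefficient of $\varphi$ vanishes, so a distribution annihilating all these RBFs is zero.

\subsection{The gradient flow}

Set $\theta(t)=1-e^{-2t}$ and $\omega(\Lambda)=\inf\{\|\eta-u\|:\Lip(u)\le\Lambda\}$.

\begin{theorem}[Bayes Consistency]\label{thm:main}
Let $f_t$ be a flow line of \eqref{eq:flow} in $S_m$.
\begin{itemize}
\item[(a)] Assume (A1)--(A3), and let $\eta$ be Lipschitz. Let the initial functions satisfy $\|f_0\|\le1$ and $\lambda\pg(f_0)\to0$ in probability. Then for every sequence $T_m\to\infty$,
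\[
\sup_{t\ge T_m}\|f_t-\eta\|\to0\quad\text{and}\quad\sup_{t\ge T_m}R_P(f_t)\to R_P^*\qquad\text{in probability.}
\]
\item[(b)] Assume (A1)--(A3), let $f_0$ be neutral, and suppose that, with $1/0=\infty$,
\begin{equation}\label{eq:criterion}
\int_1^\infty\frac{d\Lambda}{\Lambda^r\,\omega(\Lambda)^2}=\infty .
\end{equation}
Then for every fixed $T>0$,
\[
\sup_{t\ge T}\|f_t/\theta(t)-\eta\|\to0\quad\text{and}\quad\sup_{t\ge T}R_P(f_t)\to R_P^*\qquad\text{in probability.}
\]
\item[(c)] Let $f_0$ be neutral, and let the sample, $k$ and $\lambda$ be arbitrary. If $\Lambda\ge2$, $u\in S_m$ and $\Lip(u)\le\Lambda$, then
\[
\|f_t/\theta(t)-u\|^2\le9e^{3r}\Lambda^{r-1}\big(\lambda\Lambda+\|\hat\eta-u\|^2\big)\qquad\text{whenever }\theta(t)\ge1/\Lambda .
\]
\end{itemize}
\end{theorem}
We prove this in Appendix~\ref{app:main}. Part (a) covers every fixed simplex-valued initial function that lies in the spaces $S_m$. It also covers data-dependent initial functions of unbounded volume.

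\medskip\noindent{\bf Rough class probabilities.} Condition \eqref{eq:criterion} holds in each of the following cases.
\begin{itemize}
\item $r=1$ and $\eta$ is measurable. This includes binary classification in any dimension.
\item $r=2$ and $\eta$ has bounded variation. This includes three classes in any dimension, with jumps allowed.
\item $r\ge2$ and $\eta$ is H\"older continuous with exponent $s\ge(r-1)/(r+1)$.
\end{itemize}
The first case holds because $\omega\le1$. For the other two, mollify $\eta$ at scale $\rho$. This gives $\Lip(u)\le C/\rho$ and $\|\eta-u\|^2\le C\rho$ in the second case, and $\Lip(u)\le C\rho^{s-1}$ and $\|\eta-u\|\le C\rho^s$ in the third. In both, $\omega(\Lambda)^2\le C\Lambda^{1-r}$.

\medskip\noindent{\bf Rates.} Let $\eta$ be Lipschitz, and let $\mu$ have a density bounded away from zero. Hoeffding's inequality for the labels and the binomial tail bound for the neighbor distances give the standard estimate
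\begin{equation}\label{eq:knn}
\big(\E\|\hat\eta-\eta\|_{L^q}^q\big)^{1/q}\le C_q\big(k^{-1/2}+(k/m)^{1/N}\big),\qquad 2\le q<\infty .
\end{equation}
Take $k\asymp m^{2/(N+2)}$ and $\lambda=O(1/k)$. Suppose that $S_m$ contains maps with bounded Lipschitz constants within $L^2$ distance $O(k^{-1/2})$ of $\eta$. Then (c) gives
$\E\sup_{t\ge T}\|f_t/\theta(t)-\eta\|^2=O(m^{-2/(N+2)})$, which is the minimax rate for Lipschitz functions \citep{Stone}.

\medskip\noindent{\bf The marginal.} The theorem of \citet{Bai} is stated for all $P$, but this data term needs some condition like (A1). Put half of the mass at one point, with label 2, and spread the rest uniformly, with label 1. By (c), for $t\geq 1$ the map $f_t/\theta(t)$ tends in $L^2$ to the first vertex of the simplex. For trigonometric polynomials of slowly growing degree the convergence is uniform, so the atom is misclassified. Arbitrary marginals are treated in \S\ref{sec:cont}.

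\subsection{Sharpness of the initial condition}

\begin{theorem}\label{thm:sharp}
Let $N=2$ and $L=3$. There is a distribution $P$, with uniform marginal and smooth $\eta$, that has the following property. For every sufficiently small $c>0$, there are $\delta>0$, parameters $k,\lambda$ and finite dimensional spaces $S_m$ satisfying (A2) and (A3), and smooth simplex-valued $f_0\in S_m$ with $\lambda\pg(f_0)\to c$, such that
\[
\Pr\Big(\liminf_{t\to\infty}R_P(f_t)\ge R_P^*+\delta\Big)\to1 .
\]
\end{theorem}
The construction is in Appendix~\ref{app:sharp}. Thus $o(1/\lambda)$ in Theorem~\ref{thm:main}(a) cannot be replaced by any fixed multiple of $1/\lambda$.

\subsection{The damped vector field}

Put $p=N+3$, and let $[v]_\lambda=\sup_x\big(\lambda^{-N/2}\int_{B(x,\sqrt\lambda)}|v|^p\big)^{1/p}$.

\begin{theorem}\label{thm:field}
Let $\eta$ be $C^1$, and fix any smooth simplex-valued $f_0$. Suppose that $\lambda\to0$ and
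\begin{equation}\label{eq:small}
\lambda^{-1/2}\big([\hat\eta-\eta]_\lambda+[1-\phi]_\lambda\big)\to0\qquad\text{in probability.}
\end{equation}
With probability tending to one, \eqref{eq:field} has a unique smooth solution on $\X\times[0,\infty)$ starting at $f_0$, and this solution is simplex-valued. Moreover,
\[
\lambda^{-1/2}\sup_{t\ge0}\big\|f_t-\eta-e^{-2t}(f_0-\eta)\big\|_\infty\to0\qquad\text{in probability.}
\]
Hence $\sup_{t\ge T_m}R_P(f_t)\to R_P^*$ in probability for every $T_m\to\infty$.
\end{theorem}
We prove this in Appendix~\ref{app:field}. The requirement on $\phi$ can always be met, since $\hat\eta$ is locally constant off a closed null set. For the other term, note that $[v]_\lambda\le C\lambda^{-N/(2q)}\|v\|_{L^q}$ for $q\ge p$. If $\mu$ has full support, $k\to\infty$ and $k/m\to0$, then $\hat\eta(x)\to\eta(x)$ in probability at every $x$. So \eqref{eq:small} holds when $\lambda\to0$ slowly enough, even if $\mu$ is singular. In the setting of \eqref{eq:knn}, it suffices that $\lambda\ge(k^{-1}+(k/m)^{2/N})^\gamma$ for some fixed $\gamma\in(0,1)$.

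\section{Example Formulation: Continuation and RBFs}\label{sec:cont}

A small change to the training procedure removes condition \eqref{eq:criterion}, and allows discrete steps and other losses. Let $\calC$ be a compact convex set of parameters in a finite dimensional space. For $a\in\calC$, let $D(a)\ge0$ be a smooth convex data term, and let $\Omega(a)$ be the volume of the graph of the corresponding estimator.

\subsection{Algorithm summary}

Choose $n\ge2$, a tolerance $\zeta>0$ and $a_0\in\calC$. For $j=1,\dots,n$, set $\lambda_j=2^{n-j}\lambda$ and $E_j=D+\lambda_j\Omega$. Find any $a_j\in\calC$ with
\begin{equation}\label{eq:stage}
E_j(a_j)\le E_j(a_{j-1}),\qquad dE_j(a_j)[a-a_j]\ge-\zeta\quad\text{for all }a\in\calC .
\end{equation}
Output the estimator $f$ with parameter $a_n$.

Projected gradient descent from $a_{j-1}$, with a small enough step size, achieves \eqref{eq:stage} in finitely many steps. No metric appears in \eqref{eq:stage}, so descent in the metric $L^2(W\,dx)$ of \citet{Bai} may also be used.

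\subsection{The empirical penalty}

\noindent{\bf Nearest neighbor loss.} The parameter is $f$, and $D(f)=\|f-\hat\eta\|^2$. The space $S_m$ is finite dimensional, and $\calC\subset S_m$ contains all its simplex-valued elements.

\medskip\noindent{\bf Cross-entropy loss.} Here probability vectors are not centered. As in the implementation of \citet{Bai}, $f$ is the softmax of $h=\sum_{i\le m}c_i\varphi(\cdot-x_i)$, with $c_i\in\R^L$. The parameter is $h$, and
\[
D(h)=-\frac1m\sum_{i=1}^m\log f^{y_i}(x_i),\qquad
\calC=\{h:\|h\|_\infty\le B_m,\ \|h\|_{\mathcal H}\le H_m\},
\]
where $\|h\|_{\mathcal H}^2=\sum_{i,j}c_i\cdot c_j\,\varphi(x_i-x_j)$ is the squared RKHS norm.

\begin{theorem}\label{thm:cont}
Suppose that $n\to\infty$, $\zeta\to0$ and $E_1(a_0)$ stays bounded. Then $R_P(f)\to R_P^*$ in probability in each of the following cases:
\begin{itemize}
\item[(i)] the nearest neighbor loss, under (A1)--(A3), for every measurable $\eta$;
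\item[(ii)] the cross-entropy loss, for every distribution $P$, if $B_m,H_m\to\infty$, $B_m=o(n)$ and $H_m=o(\sqrt m)$.
\end{itemize}
\end{theorem}
We prove this in Appendix~\ref{app:cont}. For any $\lambda\to0$, one can take $a_0=0$ and $n=\lfloor\log_2(1/\lambda)\rfloor$.

\section{Discussion}

\citet{Bai} compare the graph with a soap film pulled by the data. In this picture, one sheet exerts a force of order $\lambda$, which the data easily overcome. A film folded into about $1/\lambda$ sheets exerts a force of order one. In codimension at least two, the folds can be trapped, because shrinking them in one direction stretches them in another. This is the mechanism of Theorem~\ref{thm:sharp}. Theorem~\ref{thm:main} shows that, under its hypotheses, the flow does not create so many folds.

\section{Conclusion}

Volume regularization is Bayes consistent without any assumption that training reaches a global minimum. Some questions remain. For $r\ge2$, we do not know whether \eqref{eq:criterion} can be dropped when $\lambda$ is held fixed along the flow. We also do not know whether \eqref{eq:field} has global smooth solutions without \eqref{eq:small}. Finally, our results use the true gradient of the volume integral, and do not cover its collocation at the training points as in the experiments of \citet{Bai}.

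\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first move the high frequency part of the noise into the regularizer. Suppose that $\bar\eta:\X\to Z$ and $\epsilon\in[0,\frac14]$ satisfy $\|\bar\eta\|\le1$ and
\begin{equation}\label{eq:noise}
|\xi(v)|\le\epsilon\lambda\int|Dv|\,dx\quad\text{for all }v\in C^1,\qquad\text{where }\xi(v)=2\ip{\hat\eta-\bar\eta}{v}.
\end{equation}
The choice $\bar\eta=\hat\eta$, $\epsilon=0$ is always allowed. Let $b$ be the orthogonal projection of $\bar\eta$ onto the $L^2$ closure of $S$, and set
\[
J=\lambda\pg-\xi,\qquad \beta=\frac{r-1}{1-\epsilon},\qquad d(\Lambda)=\inf\{\|b-u\|:u\in S,\ \Lip(u)\le\Lambda\}.
\]
Since $|M|\le W(M)$, we have $(1-\epsilon)\lambda\pg\le J\le(1+\epsilon)\lambda\pg$. On $S$, the penalty $\calP_\lambda(f)$ differs from $\|f-b\|^2+J(f)$ by a constant. Along a flow line, put $G=2(b-f)-\dot f$. Then \eqref{eq:flow} says that $\ip Gv=dJ(f)[v]$ for all $v\in S$. By the definition of $G$,
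\begin{equation}\label{eq:duhamel}
f_t=e^{-2t}f_0+\theta(t)\,b-\int_0^te^{-2(t-s)}G_s\,ds .
\end{equation}
When $f_0=0$, we also set
\[
w=f/\theta-b,\qquad Q=J(f)/\theta+\|w\|^2,\qquad\Gamma=\|w\|^2+\theta^2\|\dot w\|^2 .
\]
We regard these as functions of $\theta\in(0,1)$. A dot always denotes $d/dt$. Let $C_1=8e^{3r}$. The proof has four steps.

\medskip\noindent{\bf Step 1:} Under (A1) and (A2), every subsequence has a further subsequence on which \eqref{eq:noise} can be arranged with $\epsilon\to0$ and $\|\bar\eta-\eta\|\to0$ almost surely.

\medskip\noindent{\bf Step 2:} For $\Lambda\ge1$, we have $J(f_t)+\frac12\int_0^t\|G_s\|^2ds\le e^{3r\Lambda t}\big(J(f_0)+2t\,d(\Lambda)^2\big)$.

\medskip\noindent{\bf Step 3:} If $f_0=0$, then
\begin{align}
\theta\,\frac{dQ}{d\theta}&\le\beta\big(Q-\|w\|^2\big)-\tfrac12\theta^2\|\dot w\|^2 &&(0<\theta<1),\label{eq:mono}\\
Q(\theta)&\le\tfrac12C_1\big(\lambda/\theta+d(1/\theta)^2\big) &&(0<\theta\le\tfrac12).\label{eq:start}
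\end{align}
In particular, $\theta^{-\beta}Q$ is nonincreasing.

\medskip\noindent{\bf Step 4:} If $f_0=0$, $\theta\le\frac12$ and $Q(\theta)\ge C_1\lambda/\theta$, then $Q^2\le28\,C_1\,d\big(\tfrac1{2r\theta}\big)^2\,\Gamma$.

\medskip
We deduce the theorem first and prove the steps afterwards.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (c), take $\bar\eta=\hat\eta$ and $\epsilon=0$. Then $d(\Lambda)\le\|b-u\|\le\|\hat\eta-u\|$. By Step 3, for $\theta\ge1/\Lambda$,
\[
\|w\|^2\le Q(\theta)\le\Lambda^{r-1}Q(1/\Lambda)\le4e^{3r}\Lambda^{r-1}\big(\lambda\Lambda+\|\hat\eta-u\|^2\big).
\]
The claim follows from $\|f/\theta-u\|^2\le2\|w\|^2+2\|b-u\|^2$.

For (a) and (b), by \eqref{eq:plugin} it suffices to prove the $L^2$ statements. We may do so almost surely along a further subsequence of an arbitrary subsequence. So we fix a realization for which (A3) and the conclusion of Step 1 hold, and, in (a), $\lambda\pg(f_0)\to0$.

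A $\Lambda$-Lipschitz map is an $L^2$ limit of smooth maps with Lipschitz constant less than $\Lambda$. Also $\|b-u\|\le\|\bar\eta-u\|$ for $u\in S_m$. Thus (A3) gives
\begin{equation}\label{eq:approx}
\|b-\eta\|\to0,\qquad\limsup_{m\to\infty}d(\Lambda)\le\omega(\Lambda)\quad\text{for each }\Lambda>0 .
\end{equation}

\emph{Part (a).} Take $\Lambda=\max\{1,\Lip(\eta)\}$, so that $d(\Lambda)\to0$. For fixed $T$, Step 2 gives $J(f_T)\to0$ and $\int_0^T\|G_s\|^2ds\to0$. By \eqref{eq:duhamel}, $\|f_T-b\|\le2e^{-2T}+o(1)$. The penalty decreases along the flow and $J\ge0$, so
\[
\sup_{t\ge T}\|f_t-b\|^2\le\|f_T-b\|^2+J(f_T)\le4e^{-4T}+o(1).
\]
Since $T$ is arbitrary and $T_m\to\infty$, this proves (a).

\emph{Part (b).} Let $\theta_*=\min\{\theta(T),\frac12\}$. Since $\beta\le2r$, Step 3 gives $\|w\|^2\le\theta_*^{-2r}Q(\theta_*)$ for all $t\ge T$. It therefore suffices to show that $Q(\theta_*)\to0$.

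If $r=1$, then $Q$ is nonincreasing. For each $\theta_1\in(0,\theta_*)$, \eqref{eq:start} gives $\limsup Q(\theta_*)\le C_1\omega(1/\theta_1)^2$. The right side tends to $0$ as $\theta_1\to0$.

Let $r\ge2$, and suppose that $Q(\theta_*)\ge\gamma>0$ along a subsequence. Then $Y=\theta^{-\beta}Q$ is at least $\gamma$ on $(0,\theta_*]$. Fix $\theta_1\in(0,\theta_*)$. On $[\theta_1,\theta_*]$ we have $Q\ge\gamma\theta_1^{2r}$, so Step 4 applies there for large $m$. In particular $d(1/(2r\theta))>0$ there. Since $\beta\ge1$, \eqref{eq:mono} gives $\theta\,dY/d\theta\le-\theta^{-\beta}\Gamma/2$. Hence
\[
\frac d{d\theta}\frac1Y\ge\frac{\theta^{\beta-1}\,\Gamma}{2Q^2}\ge\frac{\theta^{\beta-1}}{56\,C_1\,d(1/(2r\theta))^2}.
\]
Integrate over $[\theta_1,\theta_*]$ and let $m\to\infty$. By Fatou's lemma, \eqref{eq:approx} and $\beta\to r-1$,
\[
\frac{56\,C_1}\gamma\ge\int_{\theta_1}^{\theta_*}\frac{\theta^{r-2}\,d\theta}{\omega(1/(2r\theta))^2}
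=(2r)^{1-r}\int_{1/(2r\theta_*)}^{1/(2r\theta_1)}\frac{d\Lambda}{\Lambda^r\omega(\Lambda)^2}.
\]
Letting $\theta_1\to0$ contradicts \eqref{eq:criterion}, because $\omega$ is nonincreasing and so every tail of that integral diverges.
\end{proof}

\subsection{Step 1}

\begin{proof}
By (A2), we may pass to a subsequence on which either $k\to\infty$, or $k$ is constant and $m\lambda^N\to\infty$. Write $\hat\eta=\tilde\eta+\nu$, where $\tilde\eta(x)$ is the average of $\eta(x_i)$ over the $k$ nearest neighbors of $x$. Let $R_j(x)$ be the distance from $x$ to its $j$th nearest neighbor.

We treat $\tilde\eta$ as in \citet{Devroye}. Given $R_{k+1}(x)=s$, the $k$ nearest neighbors, in random order, are i.i.d.\ from $\mu$ conditioned on $B(x,s)$. By (A1) and the Lebesgue differentiation theorem, for almost every $x$ the $\mu$-average of $|\eta-\eta(x)|$ over $B(x,s)$ tends to $0$ as $s\to0$. Also $R_{k+1}(x)\to0$ in probability, since $k/m\to0$. Bounded convergence gives $\E\|\tilde\eta-\eta\|^2\to0$.

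Given $x_1,\dots,x_m$, the vectors $z_i-\eta(x_i)$ are independent and centered, with second moments at most $1$. So the conditional mean of $\nu(x')\cdot\nu(x'')$ is at most $1/k$, and it is zero unless $x'$ and $x''$ share a neighbor. If $k\to\infty$, then $\E\|\nu\|^2\to0$, and we take $\bar\eta=\hat\eta$ and $\epsilon=0$.

If $k$ is constant, put $\rho=(\lambda m^{-1/N})^{1/2}$. Then $\rho/\lambda\to0$ and $m\rho^N\to\infty$. Let $\kappa$ be the uniform density on $B(0,\rho)$, and set $\bar\eta=\hat\eta*\kappa$. We have
\[
|\xi(v)|=2\,|\ip{\hat\eta}{v-v*\kappa}|\le2\rho\int|Dv|\,dx,
\]
so \eqref{eq:noise} holds with $\epsilon=2\rho/\lambda\to0$. Draw $x$ uniformly from $\X$, and then $x',x''$ independently and uniformly from $B(x,\rho)$. For every $a>0$,
\[
\E\|\nu*\kappa\|^2\le\Pr\big(|x'-x''|\le R_k(x')+R_k(x'')\big)\le(2a)^N+2\Pr\big(R_k(x')>a\rho\big).
\]
The point $x'$ is uniform on $\X$, and $m\,\mu(B(x',a\rho))\to\infty$ for almost every $x'$. So the last probability tends to $0$. As $a$ is arbitrary, $\E\|\nu*\kappa\|^2\to0$. Moreover, $\|\tilde\eta*\kappa-\eta\|\le\|\tilde\eta-\eta\|+\|\eta*\kappa-\eta\|$.

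In both cases $\E\|\bar\eta-\eta\|^2\to0$, and a further subsequence converges almost surely.
\end{proof}

\subsection{Step 2}

\begin{lemma}\label{lem:var}
Let $M$ have rank at most $r$. For all matrices $K$ and $T$ of compatible sizes,
\[
W(M)-1\le dW(M)[M]\le rW(M),\quad|dW(M)[K]|\le\tfrac r2W(M)|K|,\quad|dW(M)[TM]|\le rW(M)|T|.
\]
Consequently, along a flow line and for every $u\in S$,
\begin{equation}\label{eq:G}
J-\lambda\le\ip Gf\le(1+\beta)J,\qquad|\ip Gu|\le r\,\Lip(u)\,J,\qquad\text{where }J=J(f).
\end{equation}
\end{lemma}
\begin{proof}
Let $g=I+M^TM$, and let $\sigma_1,\dots,\sigma_r$ be the largest singular values of $M$. Then $dW(M)[K]=W\,{\rm tr}(g^{-1}M^TK)$. With $a_i=(1+\sigma_i^2)^{-1}$, we get $dW(M)[M]=W\sum(1-a_i)$. This is at most $rW$, and at least $W(1-\prod a_i)=W-W^{-1}\ge W-1$. The singular values of $g^{-1}M^T$ are $\sigma_ia_i\le\frac12$, and those of $Mg^{-1}M^T$ are $1-a_i\le1$. This proves the other two bounds.

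Now $\ip Gf=\lambda\,d\pg(f)[f]-\xi(f)$ lies between $J-\lambda$ and $J+(r-1)\lambda\pg(f)\le(1+\beta)J$. Since $\pg\ge1$, we also have
$|\ip Gu|\le(\frac r2+\epsilon)\Lip(u)\,\lambda\pg(f)\le\frac{2r+1}3\Lip(u)\,J\le r\,\Lip(u)\,J$.
\end{proof}

\begin{proof}[Proof of Step 2]
Let $u\in S$ with $\Lip(u)\le\Lambda$. Since $\lambda\le\frac43J$, \eqref{eq:G} gives $-\ip Gf\le J/3$. Therefore
\begin{align*}
\dot J=\ip G{\dot f}&=-\|G\|^2+2\ip G{b-u}+2\ip Gu-2\ip Gf\\
&\le-\tfrac12\|G\|^2+2\|b-u\|^2+3r\Lambda J .
\end{align*}
Apply Gronwall's inequality on $[s,t]$, let $s\to0$, and take the infimum over $u$.
\end{proof}

\subsection{Step 3}

\begin{proof}
From $f=\theta(w+b)$ and $\dot\theta+2\theta=2$, we obtain
\begin{equation}\label{eq:Gw}
\dot f=(\dot\theta/\theta)f+\theta\dot w,\qquad G=-(2w+\theta\dot w).
\end{equation}
Thus
\[
\dot J=\ip G{\dot f}=\frac{\dot\theta}\theta\ip Gf-\theta\,\frac d{dt}\|w\|^2-\theta^2\|\dot w\|^2 .
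\]
The middle term cancels when we differentiate $Q$, which leaves
\[
\dot Q=\frac{\dot\theta}{\theta^2}\big(\ip Gf-J\big)-\theta\|\dot w\|^2 .
\]
By \eqref{eq:G}, $\ip Gf-J\le\beta J=\beta\theta(Q-\|w\|^2)$. Multiplying by $\theta/\dot\theta$ and using $0<\dot\theta\le2$ gives \eqref{eq:mono}.

If $\theta\le\frac12$, then $t\le\theta$. By \eqref{eq:duhamel} and the Cauchy--Schwarz inequality, $\|w\|^2\le\theta^{-1}\int_0^t\|G_s\|^2ds$. Step 2, with $\Lambda=1/\theta$ and $J(0)=\lambda$, now gives
\[
Q\le\frac2\theta\Big(J+\frac12\int_0^t\|G_s\|^2ds\Big)\le\frac{2e^{3r}}\theta\big(\lambda+2\theta\,d(1/\theta)^2\big).
\]
This implies \eqref{eq:start}.
\end{proof}

\subsection{Step 4}

\begin{proof}
Put $\delta=d(1/(2r\theta))$, and let $u\in S$ have $\Lip(u)\le1/(2r\theta)$. Writing $f=\theta(w+(b-u)+u)$ and using \eqref{eq:G}, we get
\[
J-\lambda\le\ip Gf\le\theta\|G\|\big(\|w\|+\|b-u\|\big)+J/2 .
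\]
By \eqref{eq:Gw}, $\|G\|\le3\sqrt\Gamma$. Taking the infimum over $u$ gives $Q\le2\lambda/\theta+7\Gamma+6\delta\sqrt\Gamma$. Since $2\lambda/\theta\le Q/2$, it follows that $Q\le28\Gamma$ or $Q\le24\delta\sqrt\Gamma$.

In the second case we are done, as $24^2\le28C_1$. For the first case, \eqref{eq:start} and $d(1/\theta)\le\delta$ give $Q\le Q/2+C_1\delta^2/2$. Hence $Q\le C_1\delta^2$, and $Q^2\le28C_1\delta^2\Gamma$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\begin{proof}
In this proof, $x_1,x_2$ denote the coordinates of $\X$.

\emph{The distribution.} Let $e=(1,-1,0)/\sqrt2$ and $e'=(1,1,-2)/\sqrt6$. Use the orthonormal basis $(e'+e)/\sqrt2$, $(e'-e)/\sqrt2$ of $Z$, and move the origin to the point $(\frac25,\frac25,\frac15)$ of the simplex. Our spaces will contain the constants, so this translation does not affect the flow. If $f$ has coordinates $(f_1,f_2)$, then its score for class 1 minus its score for class 2 is $f_1-f_2$. Let $\mu$ be uniform, and set
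\[
\eta=(B(x_2),a(x_1)),\qquad B=2A\sin(2\pi x_2),\qquad a=A\sin(600\pi x_1),\qquad A=\tfrac1{50}.
\]
Class 3 is everywhere the least likely class. Hence
\[
R_P(f)-R_P^*\ge\mathcal E(f):=\int|B-a|\;{\bf 1}\{(f_1-f_2)(B-a)<0\}\,dx .
\]
By Fatou's lemma, $\mathcal E$ is lower semicontinuous on $L^2$. Fix $0<c\le A^2/64$.

\emph{The spaces.} For each $n$, choose smooth $\frac1n$-periodic functions $\chi_n,\alpha_n$ of $x_2$ as follows. The function $\chi_n$ takes values in $[0,1]$, equals $1$ on some interval, and has support of measure at most $1/(2n)$. The function $\alpha_n$ is supported in $\{\chi_n=1\}$, satisfies $|\alpha_n|\le A$, and oscillates so fast that $\|\alpha_n'\|_{L^1}\ge n(1+\|\chi_n'\|_{L^1})$. Put
\[
\psi_n=(\alpha_n,-\chi_na),\qquad\lambda=c/\|\alpha_n'\|_{L^1},\qquad f_0=\eta+\psi_n .
\]
Then $\|\psi_n\|\to0$. The function $f_0$ is simplex-valued, since it stays within $\sqrt{10}A<\frac15$ of the new origin. Fix $K\ge300$, and let $S$ consist of the maps $p+s\psi_n$, where $s\in\R$ and $p$ is a trigonometric polynomial of degree at most $K$. The pair $(p,s)$ is unique, because $\psi_n\neq0$ vanishes on an open set.

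\emph{The limiting penalty.} We claim that, as $n\to\infty$ and $\|\hat\eta-\eta\|\to0$,
\begin{equation}\label{eq:Phi}
\calP_\lambda(p+s\psi_n)\to\Phi(p,s):=\|p-\eta\|^2+cs\int\sqrt{1+(\partial_1p_2-sa')^2}\,dx
\end{equation}
in $C^1$ on compact subsets of $\{s\ge\frac12\}$. This is clear for the data term.

For the volume, $W(Df)$ is the length of the vector $(1,Df,\det Df)\in\R^6$. Since $\alpha_n'\chi_n=\alpha_n'$, this vector has the form $\alpha_n'U+V_n$. Here $U$ is independent of $n$, and its only nonzero entries are $s$ and $-s(\partial_1p_2-sa')$. The vector $V_n$ and its derivatives in $(p,s)$ are $O(1+|\chi_n'|)$. Where $\alpha_n'\ne0$, the unit vectors along $\alpha_n'U+V_n$ and $\alpha_n'U$ differ by at most $2|V_n|/|\alpha_n'U|$, and $|U|\ge\frac12$. It follows that $W(Df)-|\alpha_n'||U|$ and its first derivatives in $(p,s)$ are $O(1+|\chi_n'|)$. After multiplication by $\lambda$ and integration, these errors are $O(1/n)$. Finally, $\lambda|\alpha_n'|\,dx_2$ is $\frac1n$-periodic with mass $c$, so it converges to $c\,dx_2$ uniformly on equicontinuous families of test functions. This proves the claim. It also shows that $\lambda\pg(f_0)\to c$.

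\emph{A trapping region.} The set $\calK=\{s\ge\frac12,\ \Phi\le2c\}$ is compact, and $\Phi(\eta,1)=c$. On $\calK$ we have $\|p_2-a\|\le\sqrt{2c}$. Testing against $\cos(600\pi x_1)$ gives
\[
\int|\partial_1p_2-a'/2|\,dx\ge600\pi\big(A/4-\sqrt c\big)\ge75\pi A>4 .
\]
So $\calK$ does not meet $\{s=\frac12\}$, and $\Phi=2c$ on its boundary. By \eqref{eq:Phi} and the decrease of $\calP_\lambda$, the flow from $f_0$ stays in $\calK$ if $n$ is large and $\|\hat\eta-\eta\|$ is small. Its limit points as $t\to\infty$ are critical points of $\calP_\lambda$. By \eqref{eq:Phi} and compactness, they are then arbitrarily close to the set of critical points of $\Phi$ in $\calK$.

\emph{These critical points misclassify.} Let $(p,s)\in\calK$ be critical for $\Phi$. For fixed $s$, the function $\Phi$ is strictly convex in $p$, and invariant under translations of $p_2$ in $x_2$. Hence $p_1=B$ and $p_2=q(x_1)$. Differentiating $\Phi((B,\tau q),\tau s)$ at $\tau=1$ gives $2\ip{a-q}q\ge cs\ge c/2$. Therefore $\ip{a-q}a\ge c/4$, and $\|a-q\|_{L^1}\ge2\gamma$, where $\gamma=c/(8A)\le A$. Since $\|a-q\|^2\le2c$, the Cauchy--Schwarz inequality shows that $|a-q|\ge\gamma$ on a set of $x_1$ of measure at least $\gamma^2/(2c)$.

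The indicator in $\mathcal E(p)$ equals one when $B(x_2)$ lies strictly between $a(x_1)$ and $q(x_1)$. The law of $B(x_2)$ has density at least $1/(2\pi A)$ on $[-2A,2A]$. Thus
\[
\mathcal E(p)\ge\frac{\gamma^2}{2c}\cdot\frac{\gamma^2}{4\pi A}=:2\delta,
\]
and $\delta$ does not depend on $K$.

By lower semicontinuity, for each $K$ there are $n(K)\ge K$ and $\epsilon_K>0$ with the following property. If $n=n(K)$ and $\|\hat\eta-\eta\|\le\epsilon_K$, then $\mathcal E(f_t)>\delta$ for all large $t$. Take $k=\lceil\sqrt m\rceil$, so that $\|\hat\eta-\eta\|\to0$ in probability. Let $K=K_m\to\infty$ so slowly that $\Pr(\|\hat\eta-\eta\|\le\epsilon_{K_m})\to1$. Then (A2), (A3) and the conclusion of the theorem hold.
\end{proof}

\section{Proof of Theorem~\ref{thm:field}}\label{app:field}

Identify $Z$ with $\R^{L-1}$. By Theorem 1 of \citet{Bai} and the identity $I-M(I+M^TM)^{-1}M^T=(I+MM^T)^{-1}$,
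\[
\trii^L=A^{ij}(Df)\,\partial_{ij}f,\qquad A^{ij}(M)=\big((I+M^TM)^{-1}\big)^{ij}(I+MM^T)^{-1}.
\]
For $|M|\le\Lambda$, these coefficients satisfy the Legendre condition $A^{ij}(M)v_i\cdot v_j\ge(1+\Lambda^2)^{-2}\sum|v_i|^2$.

We work with spatially periodic functions on $\R^N\times\R$, of any period, that vanish for $t<0$. Write $O=B(x,1)\times(t-1,t)$ and $O'=B(x,2)\times(t-2,t)$. Let $\|\cdot\|_{(0)}$ and $\|\cdot\|_{(2)}$ be the suprema over $(x,t)$ of the $L^p(O)$ and $W^{2,1}_p(O)$ norms. Since $p>N+2$, the parabolic Sobolev embedding \citep[Lemma II.3.3]{LSU} bounds H\"older norms of $v$ and $Dv$ by $C\|v\|_{(2)}$.

We use the following facts \citep{Sol,Schlag}. Let $\mathcal Lv=\partial_tv-a^{ij}\partial_{ij}v+2v$, where the matrices $a^{ij}$ are bounded, uniformly continuous and satisfy a uniform Legendre condition. The periodic problem $\mathcal Lv=F\in L^p$ with zero initial data has a unique $W^{2,1}_p$ solution on every finite time interval, and
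\begin{equation}\label{eq:interior}
\|v\|_{W^{2,1}_p(O)}\le C\big(\|F\|_{L^p(O')}+\|v\|_{L^p(O')}\big).
\end{equation}
Here $C$ depends only on $N$, $L$, the bounds on the coefficients and their modulus of continuity. If the coefficients and $F$ are H\"older continuous, the corresponding Schauder regularity holds.

\begin{lemma}\label{lem:linear}
For each $\Lambda$ there are $\delta_0,C>0$, independent of the period, with the following property. If $a^{ij}=A^{ij}(M(x,t))$ with $|M|,|\partial_tM|\le\Lambda$ and $|D_xM|\le\delta_0$, then the solution of $\mathcal Lv=F$ satisfies $\|v\|_{(2)}\le C\|F\|_{(0)}$.
\end{lemma}
\begin{proof}
Let $\varpi(x)=e^{-\delta_0|x-x_0|}$. Multiply the equation by $\varpi v$ and integrate by parts over $\R^N$. This gives
\[
\frac12\frac d{dt}\int\varpi|v|^2+c_\Lambda\int\varpi|Dv|^2+2\int\varpi|v|^2\le C_\Lambda\delta_0\int\varpi|v||Dv|+\int\varpi|v||F| .
\]
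For small $\delta_0$, we get $\frac d{dt}\int\varpi|v|^2+2\int\varpi|v|^2\le\int\varpi|F|^2$. The integral of the right side over any unit time interval is at most $C\|F\|_{(0)}^2$. As $x_0$ is arbitrary, $\|v\|_{L^2(O)}\le C\|F\|_{(0)}$ for every $O$.

For each $s>0$ we have $\|v\|_{L^p(O)}\le s\|v\|_{W^{2,1}_p(O)}+C_s\|v\|_{L^2(O)}$. Cover $O'$ by a bounded number of unit cylinders that end no later than $O'$, and insert this bound in \eqref{eq:interior}. Take the supremum over $x$ and $t\le T$, which is finite by periodicity. For small $s$ the first term is absorbed. Now let $T\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:field}]
Let $\rho=\sqrt\lambda$, and let $u$ be the mollification of $\eta$ at scale $\rho$ by an even kernel. Since $\eta$ is $C^1$, we have $\|u-\eta\|_\infty=o(\rho)$, $\rho\|D^2u\|_\infty=o(1)$ and $\|Du\|_\infty\le\|D\eta\|_\infty$. Put $U_t=u+e^{-2t}(f_0-u)$. By \eqref{eq:small},
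\[
\delta:=\rho\sup_{t\ge0}\|D^2U_t\|_\infty+\rho^{-1}\big([\hat\eta-u]_\lambda+[1-\phi]_\lambda\big)\to0\qquad\text{in probability.}
\]
We look for a solution of the form $f_t(x)=U_t(x)+\rho\,v(x/\rho,t)$, with $v=0$ at $t=0$. Let $M(x,t)=DU_{\max\{t,0\}}(\rho x)$. For small $\delta$, it satisfies the hypotheses of Lemma~\ref{lem:linear}, with $\Lambda$ depending only on $\eta$ and $f_0$. Equation \eqref{eq:field} becomes $\mathcal Lv=\mathcal N(v)$, where for $t>0$
\begin{align*}
\mathcal N(v)={}&\big(A^{ij}(M+Dv)-A^{ij}(M)\big)\partial_{ij}v+\rho\,A^{ij}(M+Dv)\,\partial_{ij}U\\
&+2\rho^{-1}(\hat\eta-u)+2(1-\phi)\big(\rho^{-1}(U-\hat\eta)+v\big).
\end{align*}
Here $U$, $\partial_{ij}U$, $u$, $\hat\eta$ and $\phi$ are evaluated at $\rho x$. If $\|v\|_{(2)},\|v'\|_{(2)}\le s\le1$, the embedding and the smoothness of $A^{ij}$ give
\[
\|\mathcal N(0)\|_{(0)}\le C\delta,\qquad\|\mathcal N(v)-\mathcal N(v')\|_{(0)}\le C(s+\delta)\|v-v'\|_{(2)} .
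\]
By Lemma~\ref{lem:linear}, for small $\delta$ the map $\mathcal L^{-1}\mathcal N$ is a contraction of a ball of radius $C'\delta$. Its fixed point gives a solution for all $t\ge0$, with $\sup_t\|f_t-U_t\|_\infty\le C''\rho\delta$. This is the stated estimate, and \eqref{eq:plugin} gives the statement on the risk.

The coefficients $A^{ij}(Df)$ are H\"older continuous, and $\phi$, $\phi\hat\eta$ and $f_0$ are smooth. Repeated use of Schauder regularity shows that $f$ is smooth. The difference of two smooth solutions solves a homogeneous linear system with smooth coefficients satisfying the Legendre condition, so it vanishes by the $L^2$ energy estimate. Finally, $\trii^L=\Delta_gf$, where $\Delta_g$ is the Laplace--Beltrami operator of the graph. Each uncentered coordinate therefore satisfies $\partial_tf^\ell-\lambda\Delta_gf^\ell+2\phi f^\ell=2\phi\hat\eta^\ell\ge0$. By the scalar maximum principle it stays nonnegative, so $f$ stays in the simplex.
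\end{proof}

\section{Proof of Theorem~\ref{thm:cont}}\label{app:cont}

\begin{lemma}\label{lem:halve}
Let $u\in\calC$ and $K\ge0$ satisfy $d\Omega(a)[u-a]\le K\Omega(a)$ for all $a\in\calC$. Then
\[
E_n(a_n)\le D(u)+\zeta+\frac{2(K+1)E_1(a_0)}{n-1}.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:stage}, $E_{j+1}(a_{j+1})\le E_j(a_j)-\frac12\lambda_j\Omega(a_j)$. Summing, we find $j<n$ with $\lambda_j\Omega(a_j)\le2E_1(a_0)/(n-1)$. By convexity and \eqref{eq:stage},
\[
D(a_j)\le D(u)-dD(a_j)[u-a_j]\le D(u)+\zeta+K\lambda_j\Omega(a_j).
\]
The lemma follows from $E_n(a_n)\le E_j(a_j)=D(a_j)+\lambda_j\Omega(a_j)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cont}]
(i) Pass to a subsequence as in Step 1 of Appendix~\ref{app:main}. Let $u$ be smooth with values in the interior of the simplex, and take $u_m\to u$ as in (A3). Then $u_m\in\calC$ for large $m$. By Lemma~\ref{lem:var}, we may apply Lemma~\ref{lem:halve} to $u_m$ with $K=\frac r2\Lip(u_m)$, which is bounded. Thus $\calP_\lambda(f)\le\|u_m-\hat\eta\|^2+o(1)$. Equivalently,
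\[
\|f-\bar\eta\|^2+J(f)\le\|u_m-\bar\eta\|^2-\xi(u_m)+o(1).
\]
Here $J(f)\ge0$ and $\xi(u_m)\to0$. Hence $\limsup\|f-\eta\|\le\|u-\eta\|$, which can be made arbitrarily small.

(ii) Let $D_P(h)$ be the expected cross-entropy of the softmax $f$ of $h$, and let $D_P^*$ be the conditional entropy of the label. Then $D_P(h)-D_P^*=\int{\rm KL}(\eta\|f)\,d\mu$. By Pinsker's inequality and \eqref{eq:plugin}, it suffices to show that $D_P(a_n)\to D_P^*$ in probability.

The loss is $\sqrt2$-Lipschitz in $h(x)$. The inequality of \citet{Maurer} states that, for $c$-Lipschitz functions $F_i:\R^L\to\R$ and independent random signs $s_i,s_{i\ell}$,
\[
\E\sup_h\sum_is_iF_i(h(x_i))\le\sqrt2\,c\ \E\sup_h\sum_{i,\ell}s_{i\ell}h^\ell(x_i).
\]
Over the full RKHS ball of radius $H_m$, the last expectation is at most $H_m\sqrt{mL\varphi(0)}$. Symmetrization, together with $D(0)=D_P(0)$, gives $\E\sup_{\calC}|D-D_P|\le CH_m/\sqrt m\to0$.

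Almost surely, the $x_i$ are dense in ${\rm supp}\,\mu$. The RBFs $\varphi(\cdot-x_i)$ then span a dense subspace of $C({\rm supp}\,\mu)$. Indeed, a signed measure $\nu$ on ${\rm supp}\,\mu$ that annihilates them has $\iint\varphi(x-x')\,d\nu\,d\nu=0$, and all Fourier coefficients of $\varphi$ are positive. Also, $D_P^*$ is the infimum of $D_P$ over continuous $h$. To see this, approximate the bounded map $\log((1-s)\eta+s/L)$ in $L^1(\mu)$ and let $s\to0$. So for each $\gamma>0$ there is, almost surely, a finite combination $u$ of these RBFs with $D_P(u)\le D_P^*+\gamma$. It lies in $\calC$ for all large $m$.

At $h\in\calC$, the direction $u-h$ moves $f$ with velocity $\Xi(x,f(x))$, where
\[
\Xi(x,z)=({\rm diag}\,z-zz^T)\big(u(x)-\log z\big).
\]
This holds because $h-\log f$ is a multiple of $(1,\dots,1)$, which the matrix annihilates. The spatial derivative of the velocity is $D_x\Xi+D_z\Xi\,Df$. Since $|\log f^\ell|\le2B_m+\log L$, we have $|D_x\Xi|+|D_z\Xi|\le C_u(1+B_m)$ along the graph. By Lemma~\ref{lem:var}, we may take $K=rC_u(1+B_m)=o(n)$ in Lemma~\ref{lem:halve}. Thus $D(a_n)\le D(u)+o(1)$ almost surely. Hence $D_P(a_n)\le D_P^*+\gamma+o(1)$ in probability, and $\gamma$ is arbitrary.
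\end{proof}

\section{Notation}\label{app:notation}
\begin{eqnarray*}
\eta,\ \hat\eta&:&\text{class probability and its $k$-nearest neighbor estimate}\\
R_P(f),\ R_P^*&:&\text{risk of the plug-in classifier and Bayes risk}\\
W,\ \pg,\ \calP_\lambda&:&\text{volume density, volume of the graph and total penalty}\\
r=\min\{N,L-1\}&:&\text{largest possible rank of }Df\\
\theta=1-e^{-2t}&:&\text{amplitude of the unregularized flow from the neutral function}\\
\omega(\Lambda)&:&L^2\text{ distance from $\eta$ to the $\Lambda$-Lipschitz maps}\\
b,\ J,\ G&:&\text{projected target, regularizer with noise absorbed, and its gradient}\\
w,\ Q,\ \Gamma&:&\text{rescaled error, rescaled energy and dissipation}
\end{eqnarray*}

\end{document}
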